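\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round,comma,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\numberwithin{equation}{section}

\begin{document}

\title{Technology Choice under Heterogeneous Climate Beliefs:\\ A Sharp Condition for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

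\begin{abstract}
We consider Cournot firms that share a menu of constant-returns technologies and disagree about the level of an endogenous carbon tax. Assuming that revenue has negative second derivative and that the tax schedule is smooth, convex and log-concave, we determine exactly when the equilibrium is unique for all menus and all beliefs: the elasticity of the tax must not exceed an explicit function of the curvature of demand and the number $n\geq3$ of firms. Duopolies are covered under an additional curvature bound. The result contains the uniqueness theorem of Nutz and Stebegg. If the condition fails, two technologies suffice to generate three equilibria.
\end{abstract}

\section{Introduction}

A utility planning new capacity can choose between coal, gas, plants with carbon capture, renewables, and mixtures of these. Which choice is profitable depends on a future carbon tax that responds to the emissions of the whole industry, and firms need not agree on the strength of that response. \citet{NutzStebegg} describe this situation by a Cournot game in which each firm controls both its output and its emissions. Their main theorem states that the game has exactly one equilibrium, however far apart the beliefs are. It is proved for affine demand, an affine tax schedule, and mixtures of two technologies, one of which emits no carbon at all.\footnote{See their Theorem~2.3. Their Appendix~E treats other demand functions, but only for equilibria in which no constraint binds.} In this paper we relax all three specifications and locate the point at which uniqueness breaks down.

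The closest general results come from selfish routing. If every unit of output emits either zero or one unit of carbon, a firm can be viewed as splitting a flow between three routes: idle, clean and dirty. The resulting network is nearly parallel, which is the topology for which \citet{RichmanShimkin} obtain uniqueness with nonlinear, player-specific costs.\footnote{\citet{Bhaskar} characterize the networks with unique equilibria in related settings, and \citet{HarksTimmermans} treat a class of polymatroids. For the particular menu of Nutz and Stebegg and concave demand, the routing approach calls for no bound on the elasticity of the tax. Our condition is necessary for uniqueness across all menus, not for each individual menu.} This structure is lost as soon as two technologies have different positive carbon intensities, like coal and gas. A second approach is the monotonicity condition of \citet{Rosen}. Sharp thresholds for games with several markets or resources have recently been obtained by this and related methods, for price functions that are common to all players or have comparable slopes.\footnote{\citet{HajiaghayiMahdavi} use a sharp curvature criterion for monotonicity in multi-market Cournot games with common demands. \citet{Ghosh} shows that best-response dynamics converge in congestion games with player-specific affine costs if the slopes differ by less than a threshold factor $1+4/\sqrt{n}+O(1/n)$.} In our problem, the slope of the expected tax is the very object of disagreement, and we place no bound on its dispersion.

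Our $n$ firms have access to a common menu which assigns a convex, decreasing unit cost to each carbon intensity in an interval. The cost need not be smooth, so that any finite list of technologies is included. Consumers pay $P(Q)$ when the total output is $Q$, and firm $i$ expects to pay $\beta_iD(K)$ per unit of carbon when the industry emits $K$; the number $\beta_i\geq0$ represents its belief. We assume that the revenue $QP(Q)$ has negative second derivative and that $D$ is increasing, convex and log-concave (Assumption~\ref{as:main}). Within this class, our findings are:

\begin{enumerate}
\item[1.] \emph{Uniqueness is governed by one inequality.} For $n\geq3$, the equilibrium is unique for all menus and beliefs if and only if the elasticity of $D$ never exceeds an explicit function of $n$ and the curvature $QP''/P'$. The same holds for $n=2$ if that curvature is at most $3$. For affine demand, the critical elasticity is $(n+1)/(n-1)$.

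\item[2.] \emph{The affine model is a borderline case.} Uniqueness holds for all menus, all beliefs and every number of firms if and only if $P$ is convex and $D(K)/K$ is nonincreasing. In particular, the theorem of Nutz and Stebegg remains true for any menu and any convex demand in our class.

\item[3.] \emph{Multiplicity requires only two technologies.} Whenever the inequality fails, there is an economy with two technologies, both emitting carbon, that has at least three equilibria.
\end{enumerate}

The mechanism behind multiplicity is that a skeptical firm with a dirty technology crowds out its rivals twice: it lowers the price, and it raises the tax that they expect. What limits this effect is that the skeptic could adopt the technology of its rivals but chooses not to. The resulting comparison between firms is the basis of our proof.

Section~\ref{se:equilibrium} describes the model and states the theorem. Section~\ref{se:examples} works out special cases and counterexamples, and Section~\ref{se:conclusion} concludes. Existence and uniqueness are proved in Appendix~\ref{se:proofs}, with the central estimate deferred to Appendix~\ref{se:det}. Appendix~\ref{se:multiple} constructs the multiple equilibria.

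\section{Equilibrium}\label{se:equilibrium}

There are $n\geq2$ firms. The inverse demand $P$ and the tax schedule $D$ are subject to the following conditions throughout the paper.

\begin{assumption}\label{as:main}
(a) The function $P:(0,\infty)\to\R$ is $C^2$ with $P'<0$ and $\lim_{Q\downarrow0}QP(Q)=0$. Its curvature satisfies
$$
  \kappa(Q):=\frac{QP''(Q)}{P'(Q)}>-2,
$$
meaning that the revenue $V(Q):=QP(Q)$ has $V''<0$.

(b) The function $D:\R_+\to\R_+$ is $C^1$. On $(0,\infty)$ it is $C^2$ with $D'>0$ and $0\leq DD''\leq (D')^2$. Its elasticity is denoted by
$$
  \eps(K):=\frac{KD'(K)}{D(K)},\qquad K>0.
$$
\end{assumption}

A \emph{menu} consists of a compact interval $R=[r_-,r_+]\subset\R_+$ of carbon intensities and a continuous, convex, strictly decreasing unit cost $c:R\to\R$ with $c(r_+)>P(\infty)$.\footnote{Convexity reflects that technologies can be mixed, and monotonicity that dominated ones are discarded. The last condition keeps the output bounded. We do not restrict the signs of $P$ and $c$, since adding the same constant to both leaves the game unchanged.} If $c$ is affine, the menu consists of the mixtures of \emph{two technologies}. Firm $i$ selects an output $q_i\geq0$ and an intensity $r_i\in R$, and emits $k_i=r_iq_i$. We identify this choice with the point $(q_i,k_i)$ of the cone $\cC=\{(q,rq):q\geq0,\ r\in R\}$. With $Q=\sum_jq_j$ and $K=\sum_jk_j$, a firm with \emph{belief} $\beta_i\geq0$ expects the profit
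\begin{equation}\label{eq:profit}
  \pi_i=P(Q)q_i-\beta_iD(K)k_i-c(r_i)q_i,
\end{equation}
which is zero if $q_i=0$. By an equilibrium we mean a pure Nash equilibrium in $\cC^n$.

\begin{remark}\label{rk:source}
Suppose that warming is $T=\alpha(K_{ex}+K)$, where $K_{ex}\geq0$ is external carbon and the climate response $\alpha\geq0$ is uncertain. If the tax per unit of carbon is proportional to $\alpha T^p$ for some $p\geq1$, we obtain~\eqref{eq:profit} with $D(K)=(K_{ex}+K)^p$ and $\beta_i$ proportional to the subjective moment $E_i[\alpha^{p+1}]$. The model of \citet{NutzStebegg} is the case
$$
  p=1,\qquad P(Q)=A-Q,\qquad R=[0,1],\qquad c \text{ affine and positive}.
$$
They truncate the price at zero. This does not alter best responses, as production at a nonpositive price is loss-making in either version.
\end{remark}

A firm facing a marginal cost $\tau\geq0$ of carbon can produce at the effective unit cost
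$$
  \varphi(\tau)=\min_{r\in R}\,\{c(r)+\tau r\}.
$$
This function is continuous, nondecreasing, and the same for all firms.

\begin{proposition}\label{pr:FOC}
A profile with totals $Q>0$ and $K\geq0$ is an equilibrium if and only if for every firm $i$, with $\tau_i=\beta_i[D(K)+D'(K)k_i]$,
\begin{equation}\label{eq:FOC}
\begin{aligned}
  &P(Q)+P'(Q)q_i\leq\varphi(\tau_i),\qquad\text{and}\\
  &P(Q)+P'(Q)q_i=\varphi(\tau_i)=c(r_i)+\tau_ir_i\quad\text{if }q_i>0.
\end{aligned}
\end{equation}
For arbitrary numbers $Q,K>0$, condition~\eqref{eq:FOC} has exactly one solution $(q_i,k_i)\in\cC$, and this solution is continuous in $(Q,K)$.
\end{proposition}

For $\kappa>-2$ we define the critical elasticity
\begin{equation}\label{eq:threshold}
  \eps_n(\kappa)=\frac{n+1+\kappa}{\max\limits_{1/n\leq x\leq1}(n-1/x)(1+\kappa x)}
  =\begin{cases}
   \dfrac{n+1+\kappa}{(n-1)(1+\kappa)}, & \kappa\geq-1/n,\\[1em]
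   \dfrac{n+1+\kappa}{(\sqrt n-\sqrt{-\kappa})^2}, & \kappa\leq-1/n.
  \end{cases}
\end{equation}
The function being maximized is concave, with maximum at $x=1$ in the first case and at $x=1/\sqrt{-n\kappa}$ in the second.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold. An equilibrium exists for every menu and all beliefs. If $n\geq3$, or if $n=2$ and $\kappa(Q)\leq3$ for all $Q$, the following are equivalent:
\begin{enumerate}[(i)]
\item For every menu and all $\beta_1,\dots,\beta_n\geq0$, the equilibrium is unique.
\item $\eps(K)\leq\eps_n(\kappa(Q))$ for all $Q,K>0$.
\end{enumerate}
If (ii) fails, there are a menu with two technologies and beliefs for which the game has at least three equilibria.
\end{theorem}

The outer structure of the proof is classical. We express each firm's choice in terms of the aggregates, as in \citet{Selten} and \citet{SzidarovszkyYakowitz}. We then deduce uniqueness from the sign of a Jacobian determinant at the equilibria, an idea due to \citet{KolstadMathiesen} which we use in the single-crossing form of \citet{GaudetSalant}.

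The new part is the estimate for that determinant. It contains one term for each pair of firms, and the term can be negative when the firm with the cleaner technology is the one more exposed to the tax. Because the dirtier firm could imitate the cleaner one, the difference in exposure is bounded by the difference in output (Lemma~\ref{le:imitation}). The beliefs then drop out, leaving an inequality for market shares. In the extremal configuration, one skeptic with share $x$ faces $n-1$ identical firms whose technology is almost, but not exactly, free of carbon. This is the origin of the maximum in~\eqref{eq:threshold}.

\begin{remark}\label{rk:local}
For a given economy, the proof yields uniqueness as soon as $\kappa(Q)\leq3$ and $\eps(K)\leq\eps_n(\kappa(Q))$ hold at the totals of every equilibrium with $K>0$. If $P(\bar Q)<c(r_+)$, it is therefore enough to check these inequalities for $Q\leq\bar Q$ and $K\leq r_+\bar Q$.
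\end{remark}

\section{Examples}\label{se:examples}

We first evaluate the criterion for common specifications, and then present three economies that can be solved by hand.

\subsection{Demand and Tax Schedules}

Convexity yields $D(K)\leq D(0)+KD'(K)$ and $D(\infty)=\infty$, so that
\begin{equation}\label{eq:supeps}
  \sup_{K>0}\eps(K)\geq1.
\end{equation}
On the other hand, \eqref{eq:threshold} shows that
\begin{equation}\label{eq:epsone}
  \eps_n(\kappa)\geq1\quad\Longleftrightarrow\quad (n-2)\kappa\leq2.
\end{equation}
Indeed, this is a rearrangement if $\kappa>0$, and for $\kappa\leq0$ the denominator in~\eqref{eq:threshold} is at most $n-1<n+1+\kappa$.

\begin{corollary}\label{co:alln}
Under Assumption~\ref{as:main}, the equilibrium is unique for all $n\geq2$, all menus and all beliefs if and only if $P$ is convex and $D(K)/K$ is nonincreasing.
\end{corollary}

\begin{proof}
The two conditions say that $\kappa\leq0$ and $\eps\leq1$. They imply~(ii) by~\eqref{eq:epsone}. Conversely, $\eps_n(\kappa)\to1/(1+\kappa^+)$ as $n\to\infty$. If~(ii) holds for all $n\geq3$, then~\eqref{eq:supeps} forces $\kappa\leq0$ and $\eps\leq1$.
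\end{proof}

By Remark~\ref{rk:source}, this contains Theorem~2.3 of \citet{NutzStebegg}.

\begin{example}[Power schedules]\label{ex:power}
Let $D(K)=(K_{ex}+K)^p$ with $p\geq1$, so that $\sup\eps=p$. Uniqueness for all menus and beliefs is equivalent to
\begin{enumerate}[(a)]
\item $p\leq\dfrac{n+1}{n-1}$, if $P(Q)=A-Q$;
\item $p\leq\dfrac{n-\zeta}{(\sqrt n-\sqrt{1+\zeta})^2}$, if $P(Q)=Q^{-\zeta}$ with $0<\zeta<1$;
\item $\sup\kappa\leq\dfrac{2}{n-2}$, if $p=1$ and $n\geq3$.
\end{enumerate}
For instance, affine demand and a quadratic schedule guarantee uniqueness for up to three firms, but not for four.
\end{example}

\subsection{Two Technologies}

In the remaining examples, $P(Q)=A-Q$.

\begin{example}[Three equilibria]\label{ex:three}
Let $n=6$, $D(K)=K^2$ and $R=[1/10,1]$. Let $c$ be affine with $c(1)=A-120$ and $c(1/10)=c(1)+6/25$. The beliefs are $\beta_1=\dots=\beta_5=1/6$ and $\beta_6=0$. Suppose that firms $1,\dots,5$ each produce $q\in[0,4]$ at intensity $1/10$. Firm~6 responds with $q_6=60-5q/2$ at intensity~$1$, so that $K=60-2q$. For $i\leq5$ we have $\tau_i>400$, which makes the cleaner technology optimal, and
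$$
  P(Q)+P'(Q)q-\varphi(\tau_i)=-\tfrac{3}{50}(q-1)(q-4).
$$
By Proposition~\ref{pr:FOC}, the choices $q=0,1,4$ are equilibria, with emissions $K=60,58,52$.
\end{example}

The assumption of a common menu cannot be dropped, even in the affine model.

\begin{example}[Firm-specific menus]\label{ex:specific}
Let $n=2$ and $D(K)=K$. Firm~1 has $\beta_1=64$ and can only use $r=1/8$, at unit cost $A-17$. Firm~2 has $\beta_2=0$ and can only use $r=1$, at unit cost $A-4$. The best responses are $q_1=(17-9q_2)^+/4$ and $q_2=(4-q_1)^+/2$. Hence $(q_1,q_2)=(0,2)$, $(2,1)$ and $(17/4,0)$ are equilibria.
\end{example}

For their menu, \citet[Theorem~4.1]{NutzStebegg} show that total emissions are weakly decreasing in every belief. In contrast to uniqueness, this property does not extend to other menus.

\begin{example}[Concern can raise emissions]\label{ex:leakage}
Let $n=2$, $D(K)=K$ and $R=[1/4,1]$. Let $c$ be affine with $c(1)=A-24$ and $c(1/4)=c(1)+3$. For $\beta_1\in(1/3,3)$ and $\beta_2=0$, condition~\eqref{eq:FOC} holds with
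$$
  r_1=\tfrac14,\quad q_1=6-2\beta_1,\quad \tau_1=12\beta_1,\qquad r_2=1,\quad q_2=9+\beta_1.
$$
This is the only equilibrium by Corollary~\ref{co:alln}, and $K=(21+\beta_1)/2$ is strictly increasing in~$\beta_1$. Firm~2 replaces only half of the output that firm~1 gives up, but it does so at four times the intensity.
\end{example}

\section{Conclusion}\label{se:conclusion}

Under Assumption~\ref{as:main}, firms that share their technologies can disagree arbitrarily about the level of the carbon tax without creating multiple equilibria, provided that the tax is not too elastic and demand is not too concave. Theorem~\ref{th:main} gives the exact trade-off between these two requirements. Beyond it, the same fundamentals can support different levels of emissions. We have not determined the threshold for duopolies whose demand curvature exceeds~$3$, and we do not treat schedules that fail to be log-concave or firms that disagree about the shape of the schedule.

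\appendix

\section{Existence and Uniqueness of Equilibrium}\label{se:proofs}

Since $P(Q)$ is the average of the strictly decreasing function $V'$ over $(0,Q)$,
\begin{equation}\label{eq:MR}
  V'(0+)=P(0+)\qquad\text{and}\qquad V'(Q)>V'(\infty)=P(\infty).
\end{equation}
We fix $\bar Q>0$ with $P(\bar Q)<c(r_+)$. The total cost $C(q,k)=qc(k/q)$, with $C(0,0)=0$, is continuous and convex on $\cC$.

\begin{proof}[Proof of Proposition~\ref{pr:FOC}]
Let $f$ be concave on $\cC$ and differentiable at $(q_i,k_i)$, with gradient $(p,-\tau)$. Then $(q_i,k_i)$ maximizes $f-C$ if and only if it maximizes the linearized objective
$$
  pq-\tau k-C(q,k)=q\,[p-c(r)-\tau r].
$$
This means that $p\leq\varphi(\tau)$, and that $p=\varphi(\tau)=c(r_i)+\tau r_i$ if $q_i>0$.

For the first claim, take $f(q,k)=qP(q+Q_{-i})-\beta_ikD(k+K_{-i})$, where $Q_{-i}$ and $K_{-i}$ are the totals of the other firms. This function is concave in $k$. Its second derivative in $q$ is $P'(Q)(2+\kappa(Q)q/Q)<0$, where $Q=q+Q_{-i}$.

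For the second claim, take
$$
  f(q,k)=P(Q)q+\tfrac12P'(Q)q^2-\beta_i\big[D(K)k+\tfrac12D'(K)k^2\big].
$$
The solutions of~\eqref{eq:FOC} are the maximizers of $f-C$. They exist and are bounded, locally uniformly in $(Q,K)$. If $\beta_i>0$, the objective is strictly concave. If $\beta_i=0$, a maximizer must have $k=r_+q$, and the objective is strictly concave on that ray. Thus the maximizer is unique, and it is continuous by the maximum theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}---Existence]
A choice with $q_i>\bar Q$ has negative profit whatever the others do. We may therefore restrict all firms to the compact convex set $\cC\cap\{q\leq\bar Q\}$. Each profit is concave in the firm's own choice. It is also jointly continuous; at $Q=0$ this follows from $|q_iP(Q)|\leq|V(Q)|$. A game with these properties has an equilibrium by \citet[Theorem~1]{Rosen}.
\end{proof}

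\subsection{Proof of Uniqueness}

We begin by disposing of a degenerate case.

\begin{lemma}\label{le:zero}
If some equilibrium has $K=0$, there is no other equilibrium.
\end{lemma}

\begin{proof}
Tildes refer to an arbitrary equilibrium. Suppose first that $Q=0$. As no small deviation is profitable, $P(0+)\leq\varphi(\beta_iD(0))$ for all $i$. If $\tilde q_i>0$, then~\eqref{eq:FOC} gives $\varphi(\tilde\tau_i)<P(0+)$, contradicting $\tilde\tau_i\geq\beta_iD(0)$. Hence $\tilde Q=0$.

Now let $Q>0$; then also $\tilde Q>0$ by the above. Let $j$ be a firm with minimal belief. It has the smallest $\tau_j=\beta_jD(0)$ and thus, by~\eqref{eq:FOC}, the largest output. It follows that $0\in R$ and that $r=0$ attains $\varphi(\tau_j)$. Consequently, $r=0$ is the only minimizer for any $\tau>\tau_j$. If $\beta_j=0$, then $r_+=0$ because $c$ is strictly decreasing, so that $\tilde K=0$. If $\beta_j>0$, then $\tilde K>0$ would imply $\tilde\tau_i>\tau_j$ for all $i$, and nobody would emit. So $\tilde K=0$ in either case, and $\varphi(\tilde\tau_i)=c(0)$ for all $i$. By~\eqref{eq:FOC}, every firm produces $\tilde Q/n$ and
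$$
  (1-1/n)P(\tilde Q)+V'(\tilde Q)/n=c(0).
$$
The left-hand side is strictly decreasing, so this determines $\tilde Q$.
\end{proof}

For $Q,K>0$, let $(q_i,k_i)$ be the solution of~\eqref{eq:FOC} and set
$$
  \Phi(Q,K)=\Big(Q-\sum_iq_i,\;K-\sum_ik_i\Big).
$$
The equilibria with $K>0$ correspond one-to-one to the zeros of $\Phi=(\Phi_1,\Phi_2)$. As $\Phi$ need not be differentiable, we linearize it along sequences.

Fix $Q,K>0$ and points $(Q^\nu,K^\nu)\neq(Q,K)$ converging to $(Q,K)$. Let $t_\nu\to0$ be the Euclidean norm of the vector formed by the increments of $Q$, $K$ and all $q_i,k_i$. After passing to a subsequence, these increments divided by $t_\nu$ converge to the components $\dot Q,\dot K,\dot q_i,\dot k_i$ of a unit vector. We may also assume that each firm is of one of two kinds. Either $q_i^\nu=0$ for all $\nu$, and then $q_i=k_i=\dot q_i=\dot k_i=0$. Or $q_i^\nu>0$ for all $\nu$ and $r_i^\nu$ has a limit $r_i$, and then we call the firm \emph{active}. An active firm may have $q_i=0$, but by continuity it satisfies
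\begin{equation}\label{eq:active}
  k_i=r_iq_i,\qquad P(Q)+P'(Q)q_i=\varphi(\tau_i)=c(r_i)+\tau_ir_i.
\end{equation}
We write $\sigma=-P'(Q)$, $\kappa=\kappa(Q)$ and $L=D(K)/D'(K)$. For active firms we define
\begin{gather*}
  x_i=\frac{q_i}{Q},\qquad a_i=1+\kappa x_i,\qquad b_i=1+\frac{D''(K)}{D'(K)}k_i,\qquad \lambda_i=\frac{\beta_iD'(K)}{\sigma},\\
  \gamma_i=\lambda_ir_i,\qquad \Gamma_i=\gamma_ib_i,\qquad u_i=\frac1{1+\gamma_ir_i},\qquad \theta_i=1-u_i=u_i\gamma_ir_i.
\end{gather*}
By the definition of $\tau_i$ and Assumption~\ref{as:main}\,(b),
\begin{equation}\label{eq:b}
  \tau_i=\sigma\lambda_i(L+k_i),\qquad 1\leq b_i\leq(L+k_i)/L.
\end{equation}
Finally, let
$$
  M_i^0=u_i\begin{pmatrix}a_i&\Gamma_i\\ r_ia_i&r_i\Gamma_i\end{pmatrix},\qquad
  M_i^1=\begin{pmatrix}a_i&0\\0&b_i\end{pmatrix}.
$$
These matrices describe a firm that keeps $r_i$ fixed and a firm that keeps $\tau_i$ fixed, respectively. Every response lies between the two.

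\begin{lemma}\label{le:linear}
For each active firm there is a convex combination $M_i$ of $M_i^0$ and $M_i^1$ such that $(\dot q_i,\dot k_i)^\top=-M_i(\dot Q,\dot K)^\top$. Consequently, $(\dot Q,\dot K)\neq0$ and
$$
  \frac{\Phi(Q^\nu,K^\nu)-\Phi(Q,K)}{t_\nu}\to J\begin{pmatrix}\dot Q\\ \dot K\end{pmatrix},\qquad J:=I+\sum_{i\text{ active}}M_i.
$$
If $\Phi_1(Q,K)=0$, then $J_{11}>0$.
\end{lemma}

\begin{proof}
We drop the index $i$. The quotient $(\tau^\nu-\tau)/(\sigma t_\nu)$ converges to $\xi:=\lambda(\dot k+b\dot K)$. Since $r^\nu$ and $r$ are minimizers,
$$
  r^\nu(\tau^\nu-\tau)\leq\varphi(\tau^\nu)-\varphi(\tau)\leq r(\tau^\nu-\tau).
$$
Together with~\eqref{eq:FOC}, this gives $\dot q+a\dot Q=-r\xi$. It also gives $(r^\nu-r)(\tau^\nu-\tau)\leq0$. As $k^\nu-rq^\nu=q^\nu(r^\nu-r)$, we deduce that $\xi(\dot k-r\dot q)\leq0$.

If $\beta=0$, then $\xi=0$ and $r^\nu=r=r_+$, so that $M=M^0$ works. If $\beta>0$, we have
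$$
  \dot q=-a\dot Q-r\xi,\qquad \dot k=-b\dot K+\xi/\lambda,\qquad \dot k-r\dot q=\frac{\xi-\xi^*}{\lambda u},
$$
where $\xi^*=\lambda u(b\dot K-ra\dot Q)$. Hence $\xi$ lies between $\xi^*$ and $0$. The formulas for $\dot q$ and $\dot k$ are affine in $\xi$; they correspond to $M^0$ at $\xi=\xi^*$ and to $M^1$ at $\xi=0$. This proves the first claim and the formula for $\Phi$. If $(\dot Q,\dot K)=0$, all components of our unit vector would vanish.

If $\Phi_1(Q,K)=0$, the $x_i$ sum to one. As $\kappa>-2$, we have
\begin{equation}\label{eq:a}
  a_i>-1\quad\text{for all }i,\qquad a_i>0\quad\text{if }x_i\leq1/2.
\end{equation}
Thus at most one $a_i$ is negative, and $1+\sum_is_ia_i>0$ for any $s_i\in[0,1]$. The entry $J_{11}$ is of that form.
\end{proof}

We say that a function $f$ \emph{crosses upward} at a zero $z$ if $f(y)(y-z)>0$ for all $y\neq z$ near~$z$. A continuous function on an open interval that crosses upward at each of its zeros has at most one zero. Indeed, it would otherwise be positive just to the left of the first zero following a given one.

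\begin{lemma}\label{le:reduction}
Let $\beta_*=\min_i\beta_i$ and let $\cK$ be the open interval $\{K>0:\varphi(\beta_*D(K))<P(0+)\}$. If $K\notin\cK$, then $\Phi_1(\cdot,K)$ has no zero. If $K\in\cK$, it has exactly one zero $Q(K)$. This zero is smaller than $\bar Q$ and continuous in $K$.
\end{lemma}

\begin{proof}
If $K\notin\cK$ or $Q\geq\bar Q$, then all $q_i$ vanish and $\Phi_1(Q,K)>0$. Let $K\in\cK$. If $\Phi_1(Q,K)\geq0$, a firm with belief $\beta_*$ has $q_i\leq Q$, so that~\eqref{eq:FOC} yields
\begin{equation}\label{eq:lowerQ}
  V'(Q)\leq\varphi\big(\beta_*[D(K)+D'(K)r_+Q]\big).
\end{equation}
By~\eqref{eq:MR}, this fails for small $Q$. Hence a zero exists.

If the crossing at a zero $Q$ were not upward, there would be $Q^\nu\to Q$ with $Q^\nu\neq Q$ and $\Phi_1(Q^\nu,K)(Q^\nu-Q)\leq0$. Lemma~\ref{le:linear} with $K^\nu=K$ would give $J_{11}\dot Q^2\leq0$, although $J_{11}>0$ and $\dot Q\neq0$. Thus the zero is unique. It is continuous in $K$ because the strict signs of $\Phi_1$ on its two sides persist under small changes of $K$.
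\end{proof}

The equilibria with $K>0$ now correspond to the zeros of the continuous function
$$
  g(K)=\Phi_2(Q(K),K),\qquad K\in\cK.
$$
The next result is proved in Appendix~\ref{se:det}.

\begin{proposition}\label{pr:det}
Suppose that $\Phi(Q,K)=0$, $\kappa(Q)\leq3$ and $\eps(K)\leq\eps_n(\kappa(Q))$. Then every matrix $J$ as in Lemma~\ref{le:linear} has $\det J>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}---Uniqueness]
Assume~(ii). If $n\geq3$, then~\eqref{eq:supeps} and~\eqref{eq:epsone} imply $\kappa\leq2$. Thus Proposition~\ref{pr:det} applies at every zero of $\Phi$. By Lemma~\ref{le:zero}, it suffices to show that $g$ crosses upward at any zero $K$. Otherwise there are $K^\nu\to K$ with $K^\nu\neq K$ and $g(K^\nu)(K^\nu-K)\leq0$. Apply Lemma~\ref{le:linear} to $(Q(K^\nu),K^\nu)$. The first component gives $J_{11}\dot Q+J_{12}\dot K=0$, whence $\dot K\neq0$. The second one gives
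$$
  0\geq\lim_\nu\frac{g(K^\nu)(K^\nu-K)}{t_\nu^2}=(J_{21}\dot Q+J_{22}\dot K)\dot K=\frac{\det J}{J_{11}}\,\dot K^2>0,
$$
a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{pr:det}}\label{se:det}

Write $\eps=\eps(K)=K/L$. We label the active firms $1,\dots,m$ such that $\tau_1\geq\dots\geq\tau_m$, breaking ties by increasing intensity. By~\eqref{eq:active}, both $r_i$ and $q_i$ are nondecreasing in $i$. Hence so are $x_i$, $k_i$ and $b_i$. The next lemma is the key consequence of the common menu.

\begin{lemma}\label{le:imitation}
For $i<j$,
\begin{align}
  \gamma_i(L+k_i)&\leq q_j-q_i+r_i\lambda_j(L+k_j),\label{eq:im1}\\
  u_j(\Gamma_i-\Gamma_j)&\leq(q_j-q_i)/L.\label{eq:im2}
\end{align}
\end{lemma}

\begin{proof}
Firm $j$ could use the intensity $r_i$; that is, $\varphi(\tau_j)\leq c(r_i)+\tau_jr_i$. Thus~\eqref{eq:active} gives $\sigma(q_j-q_i)=\varphi(\tau_i)-\varphi(\tau_j)\geq r_i(\tau_i-\tau_j)$, which is~\eqref{eq:im1} by~\eqref{eq:b}. Next, $r_i\leq r_j$ yields
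$$
  r_i\lambda_j(L+k_j)\leq\gamma_j(L+r_iq_j)=\gamma_j(L+k_i)+\gamma_jr_i(q_j-q_i).
$$
Inserting this in~\eqref{eq:im1}, we obtain $(\gamma_i-\gamma_j)(L+k_i)\leq(q_j-q_i)/u_j$. On the other hand, $b_i\leq b_j$ and~\eqref{eq:b} imply $\Gamma_i-\Gamma_j\leq(\gamma_i-\gamma_j)b_i\leq(\gamma_i-\gamma_j)^+(L+k_i)/L$. Now~\eqref{eq:im2} follows.
\end{proof}

The difference $M_i^1-M_i^0=u_i(\gamma_i,-1)^\top(r_ia_i,-b_i)$ has rank one. Therefore, $\det J$ is affine in each of the $m$ weights defining the convex combinations. It is then enough to treat the case where $M_i=M_i^0$ for $i$ in some set $S$ and $M_i=M_i^1$ for $i$ in its complement~$F$. Set $\bar a=1+\sum_Fa_i$ and $\bar b=1+\sum_Fb_i$. Expanding the determinant and using $u_ir_i\Gamma_i=\theta_ib_i$,
\begin{equation}\label{eq:det}
  \det J=\bar b\Big(\bar a+\sum_Su_ia_i\Big)+\bar a\sum_S\theta_ib_i+H,
\end{equation}
where $H$ is the sum, over all pairs $i<j$ in $S$, of
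$$
  H_{ij}=u_iu_j(r_j-r_i)(a_i\Gamma_j-a_j\Gamma_i).
$$
By~\eqref{eq:a}, both $\bar a$ and $\bar a+\sum_Su_ia_i$ are positive. If no $H_{ij}$ is negative, we are done. We thus assume that some $H_{ij}<0$, and in particular $m\geq2$. Three observations will be used repeatedly.

First, $H_{ij}<0$ implies $\Gamma_i>0$, because $a_i>0$ for $i<m$. It then also implies $u_i<1$. So for any numbers $w_{ij}\geq0$, $1\leq i<j\leq m$,
\begin{equation}\label{eq:strict}
  H_{ij}\geq-u_iw_{ij}\ \text{ for all $i<j$ in $S$}\qquad\Longrightarrow\qquad H>-\sum_{i<j}w_{ij}.
\end{equation}
Second, if $a_i\geq0$ for all $i\in F$, then $\bar a\geq1$ and~\eqref{eq:det} gives
\begin{equation}\label{eq:base}
  \det J\geq1+\sum_Fa_i+\sum_S(u_ia_i+\theta_i)+H.
\end{equation}
Third, the hypothesis on $\eps$ remains true with $m$ in place of $n$:
\begin{equation}\label{eq:hyp}
  \eps\,(m-1/x)(1+\kappa x)\leq m+1+\kappa,\qquad 1/m\leq x\leq1.
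\end{equation}
This is trivial unless $x>1/m$ and $1+\kappa x>0$. In that case it holds because $1+\kappa+1/x>0$, so that $t\mapsto(t+1+\kappa)/(t-1/x)$ is decreasing on $[m,n]$.

\medskip
\emph{Case 1: $0<\kappa\leq3$.} Let $y_j=k_j/L$, so that $\sum_jy_j=\eps$. Consider $i<j$ in $S$. We may assume $r_j>0$, as otherwise $H_{ij}=0$, and set $\rho=r_i/r_j$. By~\eqref{eq:b} and~\eqref{eq:im1},
$$
  u_jr_j\Gamma_i\leq u_jy_j+\rho\theta_j(1+y_j).
$$
Moreover, $a_iu_jr_j\Gamma_j=a_i\theta_jb_j\geq\rho\theta_j$. Using $\rho(1-\rho)\leq1/4$ and $a_j\leq4$, we obtain
$$
  -H_{ij}/u_i\leq a_ju_jy_j+\rho(1-\rho)\theta_j(a_jy_j+\kappa x_j)\leq y_j+\kappa x_j(u_j\eps+\theta_j/4).
$$
Each $j\in S$ is the larger index of at most $m-1$ pairs. With $\mu=m+1-(m-1)\eps$, it follows from~\eqref{eq:strict} and~\eqref{eq:base} that
$$
  \det J>\mu-\sum_{j\in S}x_j\Big[u_j\,\kappa\big((m-1)\eps-1\big)+\theta_j\,\frac{\kappa(m-1)}4\Big].
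$$
At $x=1$, inequality~\eqref{eq:hyp} reads $\mu\geq\kappa((m-1)\eps-1)=\kappa(m-\mu)$. This also yields $\mu\geq m\kappa/(1+\kappa)\geq m\kappa/4>0$. Hence each bracket is at most $\mu$, and $\det J>0$.

\medskip
In the remaining cases, $\eta:=-\kappa\in[0,2)$ and $1\geq a_1\geq\dots\geq a_m$. If $a_j<0$, then $H_{ij}\geq0$. If $a_j\geq0$, then $a_i\Gamma_j-a_j\Gamma_i\geq-a_j(\Gamma_i-\Gamma_j)$. Thus~\eqref{eq:im2} shows that $H_{ij}\geq-u_iw_{ij}$ for
$$
  w_{ij}=a_j^+(r_j-r_i)(q_j-q_i)/L.
$$
We split $r_j-r_i$ into consecutive increments. With $r_0=0$, let
$$
  X_l=\sum_{j\geq l}x_j,\qquad \omega_l=(r_l-r_{l-1})X_lQ/K,\qquad 1\leq l\leq m.
$$
The $\omega_l$ are nonnegative, and they sum to one because $K=Q\sum_jr_jx_j$. In this notation,
\begin{equation}\label{eq:cuts}
  w_{ij}=\eps\sum_{l:\,i<l\leq j}\omega_l\,\frac{a_j^+(x_j-x_i)}{X_l}.
\end{equation}
Unless $a_m<0$ and $m\in F$, we can apply~\eqref{eq:base}. As $u_ia_i+\theta_i\geq a_i$ and $\sum_ia_i=m-\eta$, we then have
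\begin{equation}\label{eq:convex}
  \det J>m+1-\eta-\sum_{i<j}w_{ij}.
\end{equation}

\medskip
\emph{Case 2: $\kappa\leq0$ and $a_m\geq0$.} Fix $l$ and let $x=X_l/(m-l+1)\in[1/m,1]$ be the average of $x_l,\dots,x_m$. Jensen's inequality for a concave quadratic function gives
\begin{align*}
  \sum_{i<l\leq j}a_j(x_j-x_i)&=\sum_{j\geq l}(1-\eta x_j)\big((l-1)x_j-1+X_l\big)\\
  &\leq(m-l+1)(1-\eta x)(mx-1)=X_l(1-\eta x)(m-1/x).
\end{align*}
By~\eqref{eq:cuts} and~\eqref{eq:hyp}, $\sum_{i<j}w_{ij}\leq m+1-\eta$. We conclude by~\eqref{eq:convex}.

\medskip
From now on $a_m<0$. Then $1<\eta<2$ and the largest firm has a share $x_m>1/\eta$. Since $H_{im}\geq0$ for all $i$, the presence of a negative term implies $m\geq3$.

\medskip
\emph{Case 3: $a_m<0$ and $m\geq4$.} For $1<l<m$, set
$$
  v_l=\eta(X_l-x_m),\qquad f_l=\frac{v_l}{1+v_l}\Big(1-\frac{v_l}{m-l}\Big),\qquad s_l=\sqrt{m-l+1}.
$$
We have $0\leq v_l<2-\eta x_m=1+a_m<1$. The identity $(s_l^2-1)f_l=s_l^2+1-(1+v_l)-s_l^2/(1+v_l)$ and the inequality of arithmetic and geometric means give the second of the bounds
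\begin{equation}\label{eq:f}
  f_l<\frac12,\qquad f_l\leq\frac{s_l-1}{s_l+1}.
\end{equation}
For $i<j<m$ we have $\eta x_j\leq1$ and hence $x_j-x_i\leq a_ix_j$. Furthermore, $\eta X_l\geq1+v_l$, and $\eta\sum_{l\leq j<m}a_jx_j\leq v_l(1-v_l/(m-l))$ by Jensen's inequality. Thus~\eqref{eq:cuts} yields
\begin{equation}\label{eq:row}
  \sum_{j:\,j>i}w_{ij}\leq\eps a_i\sum_{l:\,i<l<m}\omega_lf_l.
\end{equation}

(a) Suppose that $m\in S$. Writing $s=s_l$, we have $l-1=m-s^2$ and
$$
  (s+1)(\sqrt m-\sqrt2)^2-(m-s^2)(s-1)=(\sqrt{2m}-s-1)^2+(s-1)(s^2-s-1).
$$
The right-hand side is clearly nonnegative if $s\geq\sqrt3$. If $s=\sqrt2$, its last term is $-(\sqrt2-1)^2$, and its first term is at least $(\sqrt2-1)^2$ as $m\geq4$. So~\eqref{eq:f} gives $(l-1)f_l\leq(\sqrt m-\sqrt2)^2$. Summing~\eqref{eq:row} over $i$, and using~\eqref{eq:hyp} at $x=1/\sqrt{m\eta}$,
$$
  \sum_{i<j}w_{ij}\leq\eps(\sqrt m-\sqrt2)^2\leq\eps(\sqrt m-\sqrt\eta)^2\leq m+1-\eta.
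$$
We again conclude by~\eqref{eq:convex}.

(b) Suppose that $m\in F$. Then $\bar b\geq2$ and $\bar a\geq1+a_m>0$, so that~\eqref{eq:det} and~\eqref{eq:row} give
\begin{equation}\label{eq:flex}
  \det J\geq2(1+a_m)+\sum_{i\in S}u_ia_i\Big(2-\sum_{l:\,i<l<m}\omega_l\,\eps f_l\Big).
\end{equation}
The function $t\mapsto(m+1-t^2)/(\sqrt m-t)^2$ is increasing on $[0,\sqrt m)$, since its derivative has the sign of $m+1-t\sqrt m$. Hence~\eqref{eq:hyp} implies $\eps\leq(m-1)/(\sqrt m-\sqrt2)^2$. Together with~\eqref{eq:f}, this gives the following upper bounds.
$$
\begin{array}{c|cccc}
 & m=4,\ l=3 & m=5 & m=6 & m\geq7\\ \hline
 \eps & 9 & 6 & 5 & 4\\
 f_l & 2/9 & 1/3 & 2/5 & 1/2
\end{array}
$$
Thus $\eps f_l\leq2$ unless $m=4$ and $l=2$. In that case $\eps f_2\leq9f_2\leq2+2v_2$, the last inequality being equivalent to $13v_2^2-10v_2+4\geq0$. This exception affects only the term $i=1$ in~\eqref{eq:flex}. The sum in~\eqref{eq:flex} is therefore at least $-2v_2>-2(1+a_m)$, and $\det J>0$.

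\medskip
\emph{Case 4: $a_m<0$ and $m=3$.} The negative term is $H_{12}$, so $1,2\in S$ and $u_1<1$. Let $W=u_1u_2(r_2-r_1)(\Gamma_1-\Gamma_2)$. Then $H_{12}\geq-a_2W$, and in particular $W>0$. By~\eqref{eq:im2} and $K\geq r_2Q(1-x_1)$,
\begin{equation}\label{eq:W}
  W\leq u_1\eps\,\frac{x_2-x_1}{1-x_1}\leq u_1\eps x_2.
\end{equation}
At $x=2/5$, inequality~\eqref{eq:hyp} gives $\eps\leq10(4-\eta)/(5-2\eta)$. This is at most $10\eta$ because $(\eta-1)(\eta-2)\leq0$. With $v=\eta x_2$, it follows that
$$
  a_2W\leq10u_1v(1-v)\leq5/2.
$$

(a) Suppose that $3\in S$. We have $H_{23}\geq0$ and $H_{13}\geq-u_3a_3u_1(r_3-r_1)\Gamma_1\geq-u_3a_3W$. Thus~\eqref{eq:base} yields
$$
  \det J\geq u_3\big[4-\eta-(a_2+a_3)W\big]+\theta_3\big[5-\eta-a_3-a_2W\big].
$$
The second bracket exceeds $3-5/2$. For the first, let $x=(1-x_1)/2\in[1/3,1/2]$. Then $x_2\leq x$ and $a_2+a_3=2(1-\eta x)>0$, so that~\eqref{eq:W} and~\eqref{eq:hyp} give
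$$
  (a_2+a_3)W\leq u_1\eps(1-\eta x)(3-1/x)\leq u_1(4-\eta)<4-\eta.
$$
Both brackets are positive, and so is $\det J$.

(b) Suppose that $3\in F$. Then $\bar b\geq2$ and $\bar a=1+a_3>0$. As $1+a_1+a_3=3-\eta+v>1+v$, formula~\eqref{eq:det} gives
$$
  \det J\geq2(1+a_3+u_1a_1)-a_2W\geq u_1\big[2+2v-10v(1-v)\big]>0.
$$
This was the last case, and Proposition~\ref{pr:det} is proved.\qed

\section{Multiple Equilibria}\label{se:multiple}

\begin{proof}[Proof of Theorem~\ref{th:main}---Necessity]
Suppose that~(ii) fails at $(Q,K)$, and let $\sigma,\kappa,L,\eps$ be evaluated at that point. By continuity there is $x\in(1/n,1)$ with
\begin{equation}\label{eq:violate}
  \eps\,(n-1/x)(1+\kappa x)>n+1+\kappa.
\end{equation}
We construct an equilibrium with totals $(Q,K)$ at which $g$ crosses downward. Let
$$
  q_n=xQ,\qquad q_1=\dots=q_{n-1}=q:=\frac{(1-x)Q}{n-1},\qquad \Delta=\sigma(q_n-q)>0.
$$
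For small $\delta>0$, consider the menu with affine cost given by
$$
  r_-=\delta,\qquad r_+=\frac{K-\delta(1-x)Q}{xQ},\qquad c(r_+)=P(Q)-\sigma q_n,\qquad c(r_-)=c(r_+)+\delta\Delta.
$$
It is admissible because $c(r_+)\geq V'(Q)>P(\infty)$ by~\eqref{eq:MR}.\footnote{In particular, all costs are positive if the marginal revenue at $Q$ is positive.} Firm $n$ has belief $\beta_n=0$ and uses $r_+$. The other firms use $r_-$, and their common belief $\beta$ is determined by
$$
  \tau:=\beta\,[D(K)+D'(K)\delta q]=(1-\delta)\Delta/\delta.
$$
Then $c(r_-)+\tau r_-=c(r_+)+\Delta=P(Q)-\sigma q$. For small $\delta$, this is strictly less than $c(r_+)+\tau r_+$. Hence~\eqref{eq:FOC} holds for all firms, and $\Phi(Q,K)=0$.

By continuity, all firms keep their technologies and have positive output near $(Q,K)$. Thus $\Phi$ is $C^1$ there, and its Jacobian at $(Q,K)$ is $J=I+\sum_iM_i^0$. We have $\Gamma_n=0$ and $u_n=1$. For $i<n$ we have $\gamma_i=(1-\delta)(q_n-q)/(L+\delta q)$, so that $u_i\to1$, $b_i\to1$ and $\Gamma_i\to(q_n-q)/L$ as $\delta\to0$. Moreover, $r_+\to K/(xQ)$ and $(n-1)(q_n-q)=(nx-1)Q$. Now~\eqref{eq:det} with $F=\emptyset$ shows that
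$$
  \det J\to n+1+\kappa-\eps\,(n-1/x)(1+\kappa x).
$$
By~\eqref{eq:violate}, we can fix $\delta$ such that $\det J<0$.

As $\beta_*=0$ and $\varphi(0)=c(r_+)<P(0+)$, we have $\cK=(0,\infty)$. The implicit function theorem gives $g'(K)=\det J/J_{11}<0$. Thus $g$ is positive just to the left of $K$ and negative just to the right. On the other hand, \eqref{eq:lowerQ} gives $V'(Q(y))\leq c(r_+)<V'(0+)$ for all $y>0$, so that $Q(y)\geq Q_0$ for some $Q_0>0$. Therefore,
$$
  y-r_+\bar Q\leq g(y)\leq y-\delta Q_0,\qquad y>0.
$$
So $g$ is negative near $0$ and positive near $\infty$. It has a zero in $(0,K)$ and another in $(K,\infty)$, in addition to $K$ itself. These zeros correspond to three distinct equilibria.
\end{proof}

\end{document}
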